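# A Short Proof of the Convergence Rates in CRPS Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic forecasts can be combined with separate weights for every quantile. Berrisch and Ziel (2021) learn such weights by Bernstein online aggregation (BOA). Their main theorem states almost optimal rates for the continuous ranked probability score (CRPS), relative to the best pointwise convex combination and to the best pointwise expert. We give a short, self-contained proof of both rates with explicit constants. It uses the inequality $e^{y-y^2}\le 1+y$ twice, and Jensen's inequality treats all quantiles at once. The theorem is false as printed, so we prove a corrected form and justify the corrections by counterexamples. In particular, the original tuning requires a squared $\log\log t$ term in the fast rate. Changing one tuning constant restores the printed fast rate at any given horizon.

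## 1. Introduction

A forecaster that predicts the median well may predict the tails poorly. This suggests running one aggregation algorithm for each probability level. The CRPS is an integral of quantile losses, so it measures the joint performance of these algorithms. Berrisch and Ziel (2021) call this approach CRPS learning, and their Theorem 1 gives its convergence rates.

Their proof is a reduction to two general results. The convex rate is taken from Wintenberger (2017), whose analysis combines the variational formula for the entropy with a conversion of regret into risk. The selection rate is taken from Gaillard and Wintenberger (2018). To apply it, they differentiate the quantile risk twice, verify weak exp-concavity, and pass to the limit along dyadic grids. The two quoted results concern different versions of BOA, and neither is exactly the recursion of CRPS learning. Wintenberger (2024) gives a more direct route to fast rates for a further version. It needs a self-normalized martingale inequality and a second inequality that compares observed and conditional second moments.

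Most of this can be avoided for the quantile loss. Its slope is at most one, so the curvature of the risk cancels the *observed* squared regrets path by path. The remaining error has an exponential moment, and such a bound survives integration over the levels.

The individual tools are known. The inequality $e^{y-y^2}\le1+y$ is from Cesa-Bianchi et al. (2007). The potential argument for individually decreasing learning rates is due to Gaillard et al. (2014), and we follow its form in Wintenberger (2017). That paper also contains the centered version of our supermartingale and absorbs the second-order term by strong convexity. Koolen et al. (2016) use a rate that appears only in the analysis, average exponential moment bounds by Jensen's inequality, and obtain fast rates for the absolute loss from a lower bound on the density. Building on these ideas, we

- i) analyze the recursion of CRPS learning directly, by observing that its factor $1/2$ pays for its use of the current learning rate;
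- ii) derive both CRPS rates from one supermartingale, without entropy duality, exp-concavity, conditional variances or discretization;
- iii) show which parts of the printed statement have to be changed.

Section 2 fixes the setting. Section 3 states two propositions and the theorem. Section 4 compares the result with the printed statement, and Section 5 concludes. The complete argument consists of the first three proofs in the Appendix. The fourth contains only the counterexamples.

## 2. Relevant Aspects of Pointwise Aggregation

### 2.1 Notation and risk

Let $(Y_t)$ be adapted to a filtration $(\mathcal F_t)$. Each of $K\ge2$ experts issues an $\mathcal F_{t-1}$-measurable quantile function $\widehat X_{t,k}(p)$, $p\in(0,1)$. Outcomes and predictive distributions have finite means. The quantile loss and its conditional risk are

$$\mathrm{QL}_p(q,y)=(\mathbb 1\{y<q\}-p)(q-y),\qquad \mathcal Q_{t,p}(q)=\mathbb E[\mathrm{QL}_p(q,Y_t)\mid\mathcal F_{t-1}],$$

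computed with a regular conditional distribution. For a combined forecast $\widetilde X_s(p)$ and a probability vector $\pi$, let

$$\Delta_t(p,\pi)=\sum_{s\le t}\Big[\mathcal Q_{s,p}\big(\widetilde X_s(p)\big)-\mathcal Q_{s,p}\Big(\sum_k\pi_k\widehat X_{s,k}(p)\Big)\Big].$$

With unit vectors $e_k$, the excess risks over the best pointwise convex combination and the best pointwise expert are

$$\Delta_t^{\rm conv}=2\int_0^1\max_\pi\Delta_t(p,\pi)\,dp,\qquad \Delta_t^{\min}=2\int_0^1\max_k\Delta_t(p,e_k)\,dp .$$

The scaling reflects $\mathrm{CRPS}(F,y)=2\int_0^1\mathrm{QL}_p(F^{-1}(p),y)\,dp$.

If the combined quantiles cross, our bounds also hold for the CRPS of the sorted output. Indeed, $\mathrm{QL}_p(q,y)=(q-y)^+-p(q-y)$. Sorting preserves the integral of the first term and does not decrease $\int p\,q(p)\,dp$.

### 2.2 The algorithm

The gradient-based, fully adaptive BOA runs separately for each $p$, which we often omit. Let $a\ge\log K$ and $E_0\ge0$. Start from $w_{0,k}=1/K$, $E_{0,k}=E_0$ and $V_{0,k}=R_{0,k}=0$, and compute

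$$
\begin{aligned}
\widetilde X_t&=\sum_k w_{t-1,k}\widehat X_{t,k}, & r_{t,k}&=(\mathbb 1\{Y_t<\widetilde X_t\}-p)(\widetilde X_t-\widehat X_{t,k}),\\
E_{t,k}&=\max(E_{t-1,k},|r_{t,k}|), & V_{t,k}&=V_{t-1,k}+r_{t,k}^2,\\
\eta_{t,k}&=\min\Big(\sqrt{a/V_{t,k}},\ \frac1{2E_{t,k}}\Big), & R_{t,k}&=R_{t-1,k}+\tfrac12(r_{t,k}-\eta_{t,k}r_{t,k}^2),\\
w_{t,k}&\propto\eta_{t,k}\,e^{\eta_{t,k}R_{t,k}} .
\end{aligned}\tag{1}
$$

The weights sum to one. They are defined only if $E_{1,k}>0$, which we assume for almost every $p$.

Berrisch and Ziel (2021) take $a=\log K$ and $E_0=0$. Their update of $R_{t,k}$ has an additional indicator term, which vanishes because $\eta_{t,k}|r_{t,k}|\le1/2$. They print the exponent as $-\eta_{t,k}R_{t,k}$. This sign rewards poor experts, and (1) corrects it.

## 3. Convergence Rates of Online CRPS Learning

### 3.1 A pathwise regret bound

We use two elementary facts:

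$$\sum_kw_{t-1,k}\,r_{t,k}=0,\tag{2}$$

$$e^{y-y^2}\le1+y\qquad(y\ge-\tfrac12).\tag{3}$$

The first follows from the definition of $\widetilde X_t$. The second holds because $\log(1+y)-y+y^2$ vanishes at $0$ and has derivative $y(1+2y)/(1+y)$.

Let $\rho_t=\max_kE_{t,k}/E_{1,k}$. Let $N_t$ count the rounds $2\le s\le t$ in which $E_{s,k}>2E_{s-1,k}$ for some $k$. The cost of adapting the learning rates is

$$B_t(p)=\log\big(2+\log(\rho_t\sqrt t)\big)+\frac{N_t}8,\qquad b_t=\Big(\int_0^1B_t(p)^2\,dp\Big)^{1/2}.$$

Subsection 4.1 shows that $b_t\le\log\log t+O(1)$ for bounded regrets and a non-degenerate first round.

**Proposition 1.** *For every sequence of outcomes and forecasts, and for all $t$ and $k$,*

$$S_{t,k}:=\sum_{s\le t}r_{s,k}\le4(a+B_t)\Big(\sqrt{V_{t,k}/a}+E_{t,k}\Big).$$

### 3.2 From regret to risk

Write $\bar r_{s,k}=\mathbb E[r_{s,k}\mid\mathcal F_{s-1}]$. The next statement is the only probabilistic step. Its constant $\lambda$ is unrelated to the learning rates.

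**Proposition 2.** *Let $\lambda>0$ be a constant with $\lambda|r_{s,k}(p)|\le1/2$ for all $s\le t$, $k$ and $p$. There is a random function $M$ with $\mathbb E\,e^{M(p)}\le K$ such that*

$$\sum_{s\le t}\bar r_{s,k}\le S_{t,k}+\lambda V_{t,k}+\frac{M(p)}\lambda\qquad\text{for all }k,p.$$

*For every $x>0$, we have $\int_0^1M(p)\,dp\le\log K+x$ with probability at least $1-e^{-x}$.*

### 3.3 The two rates

For convex aggregation we bound $V_{t,k}$ by a multiple of $t$. For selection we cancel it against the curvature of the risk.

**Theorem 1.** *Apply (1) at every level $p$. Let $t\ge1$ and $x>0$.*

*(i) Suppose that $E_{t,k}(p)\le E$ and $V_{t,k}(p)\le Vt$ for all $k,p$, with constants $E,V>0$. Then, with probability at least $1-e^{-x}$,*

$$\Delta_t^{\rm conv}\le8(a+b_t)\Big(\sqrt{Vt/a}+E\Big)+4\sqrt{Vt(\log K+x)}+4E(\log K+x).$$

*(ii) Let $\gamma>0$ with $\gamma E_0\le1$. Suppose that, for all $s\le t$ and $p$, the law of $Y_s$ given $\mathcal F_{s-1}$ has a density of at least $\gamma$ between $\min_k\widehat X_{s,k}(p)$ and $\max_k\widehat X_{s,k}(p)$. Then, with probability at least $1-e^{-x}$,*

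$$\Delta_t^{\min}\le\frac1\gamma\Big(\frac{40(a+b_t)^2}{a}+8(\log K+x)\Big).$$

In (i), the choice $V=E^2$ is always admissible, so $V_{t,k}/t$ need not converge. In (ii), the condition $\gamma E_0\le1$ can be met by decreasing $\gamma$, and $Y_s$ may be unbounded. The algorithm does not need to know $E$, $V$ or $\gamma$.

## 4. Relationship to the Printed Statement and Extensions

### 4.1 Recovering the rates

Let $t\ge16$ and $\ell_t=\log\log t$. After multiplication by $t$, and with the curvature constant proportional to $\gamma$, the bounds in Theorem 1 of Berrisch and Ziel (2021) read

$$\Delta^{\rm conv}_t\le C\ell_t\big(\sqrt{t\log K}+\log K+x\big),\tag{4}$$

$$\Delta^{\min}_t\le C(\log K+\ell_t+x)/\gamma .\tag{5}$$

Bound (4) is asserted with probability $1-e^{-x}$ if the ratios $V_{t,k}/t$ have bounded limits. Bound (5) is asserted with probability $1-2e^{-x}$ if the conditional densities exceed $\gamma$ on their supports.

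To compare, suppose that $E_{t,k}(p)\le E$ for all $t$. This is automatic in (ii), with $E=1/\gamma$. Each range can double at most $\log_2\rho_t$ times, so $N_t\le K\log_2\rho_t$. Hence

$$b_t\le\log(3+\log t)+K\,\|\log(E/\varepsilon)\|_{L^2(0,1)}\tag{6}$$

for any non-random lower bound $\varepsilon(p)$ on $\min_kE_{1,k}(p)$. We call the first round non-degenerate if this norm can be made finite.

For $E_0>0$ this always holds, with $\varepsilon=E_0$. For $E_0=0$ and non-random first forecasts, take $\varepsilon(p)=\min(p,1-p)\min_k|\widetilde X_1-\widehat X_{1,k}|$. Finitely many zeros of finite order are harmless. If $E_0\ge E/2$, then $N_t=0$ and $\rho_t\le2$, so the last term of (6) can be deleted.

Thus $b_t\le C\ell_t$, where $C$ is independent of $t$ and $x$, and is absolute if $E_0\ge E/2$. Theorem 1 now gives the following.

- For $a=\log K$, bound (4) holds with the additional term $C\sqrt{tx}$. This term is absorbed when $x\le\ell_t^2\log K$. So the printed rate holds at every fixed confidence level.
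- For $a=\log K$, bound (5) holds with $\ell_t^2/\log K$ in place of $\ell_t$.
- For a given horizon $t$ and $a=\log K+\ell_t$, bound (5) holds as printed, and the first item remains true.

### 4.2 Why corrections are needed

Theorem 1 does not give (4) and (5) literally under the printed hypotheses, and no proof can.

**Proposition 3.** *Let $a=\log K$ and $E_0=0$. Each of the following occurs in an example with $V_{t,k}/t\to0$.*

- *(a) With the printed sign, (4) fails for bounded forecasts.*

*With the corrected sign:*

- *(b) Without a condition on the size of the regrets, (4) fails.*
- *(c) If the forecasts may leave the support, (5) fails.*
- *(d) The constant in (4) cannot depend on $E$ alone, and $N_t$ cannot be removed from $B_t$.*
- *(e) Under the hypotheses of Theorem 1(i), with $b_t=O(\ell_t)$, no $C$ gives (4) for all $t$ and $x$.*
- *(f) Under the hypotheses of Theorem 1(ii), with $K=2$, iid outcomes and $b_t=O(\ell_t)$, there is $c>0$ such that $\mathbb E\Delta_t^{\min}\ge c\,\ell_t^2$ for infinitely many $t$. Hence (5) fails.*

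By (f), the dependence on $t$ in Theorem 1(ii) is sharp for the original tuning.

### 4.3 Extensions

The proof uses only that $dp$ is a probability measure. It therefore applies to a finite grid of quantiles, with no dependence on the grid size.

The experts may also diverge in the tails. Suppose the hypotheses of (i) hold with $E\sigma(p)$ and $V\sigma(p)^2$ for a positive probability density $\sigma$. Use $\lambda/\sigma(p)$ at level $p$ and apply Jensen's inequality under $\sigma(p)\,dp$. This gives (i) with $\int B_t\sigma\,dp$ in place of $b_t$.

Finally, Gaillard and Wintenberger (2018) prove their fast rate for BOA with a grid of constant rates, a form of Squint (Koolen and van Erven, 2015). Our argument covers this type of algorithm too. Given a bound $E\le1/\gamma$ on the absolute regrets, let $\lambda_j=2^{-j}/E$, $\nu_j=1/(j(j+1))$ and

$$w_{t,k}\propto\sum_{j\ge1}\nu_j\lambda_j\exp(\lambda_jS_{t,k}-\lambda_j^2V_{t,k}).$$

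By (2) and (3), the sum $\sum_{j,k}\nu_j\exp(\lambda_jS_{t,k}-\lambda_j^2V_{t,k})$ never exceeds its initial value $K$. Hence $S_{t,k}\le\lambda_jV_{t,k}+\log(K/\nu_j)/\lambda_j$. Using this with $\gamma/8<\lambda_j\le\gamma/4$ in place of Proposition 1 gives (5) for every $t$, with $C$ depending only on $\gamma E$.

## 5. Summary and Conclusion

Both rates of pointwise CRPS learning follow from one potential and one supermartingale. The density assumption enters through a first-order identity for the quantile risk, and Jensen's inequality leads from single quantiles to the CRPS. The explicit bounds also show what adaptivity costs: a term for jumps of the estimated ranges and, under the original tuning, a squared iterated logarithm. Our analysis does not cover the spline-smoothed procedures, whose weights couple different levels.

## Appendix

### Proof of Proposition 1

Put $z_{s,k}=\eta_{s,k}R_{s,k}$ and $W_s=\frac1K\sum_ke^{z_{s,k}}$. For $s\ge2$, let $\theta_k=\eta_{s,k}/\eta_{s-1,k}\in(0,1]$ and $y_k=\eta_{s-1,k}r_{s,k}/2$. Then

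$$z_{s,k}=\theta_k\big(z_{s-1,k}+y_k-2\theta_ky_k^2\big).$$

By convexity, $e^{\theta v}\le\theta e^v+1-\theta\le e^v+\log(1/\theta)$ for $\theta\in(0,1]$. Set $\delta_s=\frac1K\sum_k\log(1/\theta_k)$. Since $u-2u^2\le1/8$ for all $u$, every round satisfies

$$W_s\le e^{1/8}(W_{s-1}+\delta_s).$$

Likewise $W_1\le e^{1/8}<2$.

Now suppose that round $s$ is not counted by $N_t$. Then $|r_{s,k}|\le2E_{s-1,k}\le1/\eta_{s-1,k}$, so $|y_k|\le1/2$. From $\eta_{s,k}^{-2}=\max(V_{s,k}/a,4E_{s,k}^2)$ we also get $\theta_k^{-2}\le\max(1+1/a,4)=4$, that is, $2\theta_k\ge1$. Hence (3) and then (2) give

$$W_s\le\frac1K\sum_ke^{z_{s-1,k}}(1+y_k)+\delta_s=W_{s-1}+\delta_s .$$

The $\delta_s$ telescope, and $\eta_{1,k}/\eta_{t,k}\le\rho_t\sqrt t$ because $V_{t,k}\le tE_{t,k}^2$. Therefore $W_t\le e^{B_t}$, and $z_{t,k}\le\log K+B_t\le a+B_t$.

Finally, $\eta_{s,k}r_{s,k}^2\le2\sqrt a\,(\sqrt{V_{s,k}}-\sqrt{V_{s-1,k}})$, so

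$$0\le S_{t,k}-2R_{t,k}\le2\sqrt{aV_{t,k}}.\tag{7}$$

Inserting $R_{t,k}\le(a+B_t)/\eta_{t,k}\le(a+B_t)\big(\sqrt{V_{t,k}/a}+2E_{t,k}\big)$ proves the claim. $\square$

### Proof of Proposition 2

By (3),

$$\mathbb E\big[e^{-\lambda r_{s,k}-\lambda^2r_{s,k}^2}\mid\mathcal F_{s-1}\big]\le1-\lambda\bar r_{s,k}\le e^{-\lambda\bar r_{s,k}}.$$

Successive conditioning shows that $Z_k(p)=\exp\big(\lambda\sum_{s\le t}\bar r_{s,k}-\lambda S_{t,k}-\lambda^2V_{t,k}\big)$ has mean at most one. So $M=\log\sum_kZ_k$ has the first two properties. Jensen's inequality and Tonelli's theorem give

$$\mathbb E\exp\int_0^1M(p)\,dp\le\int_0^1\mathbb E\,e^{M(p)}\,dp\le K,$$

and Markov's inequality finishes the proof. $\square$

### Proof of Theorem 1

Let $F_s(u)=P(Y_s<u\mid\mathcal F_{s-1})$. The loss $\mathrm{QL}_p(\cdot,y)$ is a primitive of $u\mapsto\mathbb 1\{y<u\}-p$. Hence, for every $q$,

$$\mathcal Q_{s,p}(\widetilde X_s)-\mathcal Q_{s,p}(q)=\big(F_s(\widetilde X_s)-p\big)(\widetilde X_s-q)-\int_q^{\widetilde X_s}\big(F_s(\widetilde X_s)-F_s(u)\big)\,du.\tag{8}$$

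For $q=\sum_k\pi_k\widehat X_{s,k}$, the first term on the right equals $\sum_k\pi_k\bar r_{s,k}$.

(i) The integral in (8) is non-negative. For $\lambda\le1/(2E)$, Propositions 1 and 2 therefore give

$$\max_\pi\Delta_t(p,\pi)\le4(a+B_t)\big(\sqrt{Vt/a}+E\big)+\lambda Vt+\frac{M(p)}\lambda .$$

Take $\lambda=\min\big(1/(2E),\sqrt{(\log K+x)/(Vt)}\big)$. Integrate over $p$, and use $\int B_t\le b_t$ and the bound on $\int M$.

(ii) The interval spanned by the experts has probability at most one, hence length at most $1/\gamma$. So $E_{t,k}\le1/\gamma$, and $\lambda=\gamma/4$ is admissible. For $q=\widehat X_{s,k}$, the integral in (8) is at least $\frac\gamma2(\widetilde X_s-\widehat X_{s,k})^2\ge\frac\gamma2r_{s,k}^2$. Propositions 2 and 1 give

$$\Delta_t(p,e_k)\le S_{t,k}-\frac\gamma4V_{t,k}+\frac{4M(p)}\gamma\le\frac{20(a+B_t)^2}{a\gamma}+\frac{4M(p)}\gamma .\tag{9}$$

The last step uses $u\sqrt v-\gamma v/4\le u^2/\gamma$ with $u=4(a+B_t)/\sqrt a$, and $a+B_t\le(a+B_t)^2/a$. Maximize over $k$ and integrate over $p$. The bound on $\int M$ and $\int(a+B_t)^2\le(a+b_t)^2$ give the result. $\square$

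### Proof of Proposition 3

Note that $\Delta^{\rm conv}_t\ge\Delta_t^{\min}$, and that (5) implies $\mathbb E\Delta_t^{\min}=O(\ell_t)$.

A round in which all experts agree changes neither the algorithm nor the excess risks. Inserting such rounds, we can move round $s$ of any example to time $\lfloor s^{9/8}\rfloor$. This makes $V_{t,k}/t\to0$ and preserves each contradiction below.

In (a)–(e), all forecasts are point masses. We write $\sigma_s$ for a fair random sign that is independent of the earlier rounds and included in $\mathcal F_{s-1}$.

**(a)** Let $Y_s=0$, with forecasts $1$ and $2$. Then $r_{s,1}=(1-p)w_{s-1,2}$ and $r_{s,2}=-(1-p)w_{s-1,1}$, so $R_{t,2}<0<R_{t,1}$. If $w_{s,2}\ge w_{s,1}$ for all $s<t$, then $\eta_{t,2}\ge\eta_{t,1}$, and the printed sign gives $w_{t,2}\ge w_{t,1}$. By induction, $\Delta^{\min}_t\ge t/2$.

**(b)** Let $Y_s=0$. The first forecasts are $1$ and $1+\xi$, and the experts agree afterwards. Then $\Delta_t^{\rm conv}=\xi/2$. Bound (4) would force an exponential tail on every positive, integrable, $\mathcal F_0$-measurable $\xi$.

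**(c)** Let $Y_s$ be iid uniform on $[0,1]$, with forecasts $3\pm\sigma_s$. The risk is affine on $[1,\infty)$ with slope $1-p$. The weights in round $s$ are independent of $\sigma_s$, so $\mathbb E\widetilde X_s=3$. Hence $\mathbb E\Delta_t^{\min}=\mathbb E|\sum_{s\le t}\sigma_s|$, which has order $\sqrt t$.

**(d)** Let $Y_s=0$ and let $K\ge4$ be even. Use forecasts $2-u_{s,k}$ with $|u_{s,k}|\le1$ and $\sum_kw_{s-1,k}u_{s,k}=0$. Then $r_{s,k}=(1-p)u_{s,k}$. The weights are scale invariant, so we may compute them from $u$.

Set $u_{1,k}=e^{-K}$ for $k\le K/2$ and $u_{1,k}=-e^{-K}$ otherwise. For $2\le s\le K$, set $u_{s,1}=1$ and $u_{s,s}=-w_{s-1,1}/w_{s-1,s}$, with all other entries zero.

This choice is admissible. For $s=2$ the ratio of weights is one. For $s>2$, the unnormalized weight of expert $1$ is at most $e^{K/4}/2$, while that of expert $s$ is still at least $e^{K-3/8}/2$.

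Thus $\Delta_K^{\min}\ge K-1$ with $E=1$, whereas (4) with $x=1$ would give $o(K)$. Since $\rho_K\le e^K$, Theorem 1(i) without $N_t$ would also give $o(K)$.

**(e)** Use forecasts $(1+\sigma_s)/2$ and $(1-\sigma_s)/2$, and outcomes in $\{0,1\}$. Consider two laws with

$$P_\pm(Y_s=0\mid\mathcal F_{s-1})=\tfrac12\pm\sigma_s\epsilon_s,\qquad\epsilon_s=s^{-1/3}/4.$$

Here $E=V=1$, and (6) applies with $\varepsilon(p)=\min(p,1-p)/2$. Let $D_+$ be the integrated excess risk over expert 2 under $P_+$, and $D_-$ that over expert 1 under $P_-$. Both are functions of the observed path. The risks have slopes $\frac12-p\pm\sigma_s\epsilon_s$ on $(0,1)$, so

$$D_++D_-=2\sum_{s\le t}\epsilon_s+\sum_{s\le t}\sigma_s\int_0^1(2w_{s-1,1}(p)-1)(1-2p)\,dp .$$

The last sum is a martingale with variance at most $t/4$. By Theorem 1(i), $D_-=O(\ell_t\sqrt t)$ with $P_-$-probability at least $3/4$. Since $\sum_{s\le t}\epsilon_s$ has order $t^{2/3}$, the event $A=\{D_+\ge\sum_{s\le t}\epsilon_s\}$ satisfies $P_-(A)\ge1/2$ for large $t$.

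The likelihood ratio $dP_-/dP_+$ of the first $t$ rounds has second moment at most $\prod_{s\le t}(1+22\epsilon_s^2)=e^{O(t^{1/3})}$ under $P_+$. By the Cauchy–Schwarz inequality, $P_+(A)\ge e^{-O(t^{1/3})}$. But (4) with $x=\sqrt t$ would give $P_+(A)\le e^{-\sqrt t}$ for large $t$.

**(f)** The idea is to lower the learning rate of expert 1 and then keep expert 2 only slightly worse for a long time.

Let $Y_s$ be iid uniform on $[0,1]$, so $\gamma=1$. Expert $k$ issues the quantiles $p+m_{s,k}(1-p)$. For $m\in[0,1]$,

$$\mathcal Q_{s,p}\big(p+m(1-p)\big)=\mathcal Q_{s,p}(p)+(1-p)^2m^2/2 .$$

Put $t_0=2$, $n_j=t_{j-1}^2$ and $t_j=\lceil\exp\exp(\Lambda\sqrt{n_j})\rceil$, with $\Lambda\ge1$ chosen below. For $n_j<s\le t_j$, let $m_{s,1}=1/(4\sqrt s)$ and $m_{s,2}=m_{s,1}+1/2$. In all other rounds, let $m_{s,1}=1/2$ and $m_{s,2}=0$. By (6), $b_t=O(\ell_t)$.

Fix a large $j$, and write $n=n_j$, $t=t_j$, $v_s=w_{s-1,2}$ and

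$$H(p)=\sum_{n<s\le t}\big(v_s/\sqrt s+v_s^2\big).$$

Then $\Delta_t(p,e_1)\ge-n/8+(1-p)^2H(p)/8$ for every $p$. We show that $P(H(p)\le256n)\to0$ as $j\to\infty$, uniformly for $p\in[1/4,1/2]$. This gives $\mathbb E\Delta_t^{\min}\ge n$ for large $j$, and $n$ has order $\ell_t^2$.

Fix such a $p$. Below, $c$ and $C$ denote positive absolute constants, independent of $\Lambda$. We have

$$v_s/16\le|r_{s,1}|\le v_s,\qquad(1-v_s)/16\le|r_{s,2}|\le1,\qquad v_s^2+(1-v_s)^2\ge\tfrac12 .$$

Let $U_{s,k}=\sum_{i\le s}(r_{i,k}-\bar r_{i,k})$. Each of the following three statements holds with probability tending to one, uniformly in $p$.

1. *We have $V_{n,1}\ge cn$.* Since $\rho_n\le32$, inequality (9) and $\mathbb E e^{M(p)}\le2$ give $\Delta_n(p,e_2)\le C\sqrt n$ with probability at least $1-2e^{-\sqrt n}$. Each of the first $\sqrt n$ rounds contributes at least $-1/2$ to $\Delta_n(p,e_2)$. Each later one contributes at least $(1-v_s)^2/32$. So $\sum_{s\le n}(1-v_s)^2\le C\sqrt n$, which gives the claim.

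2. *If $H\le256n$, then $\max_{s\le t}U_{s,1}\le n$.* Stop this martingale just before the predictable sum $\sum_{i\le s}v_i^2$ exceeds $257n$. Kolmogorov's inequality bounds the failure probability by $257/n$.

3. *Call $s\in[n^2,t)$ good if $|U_{s,2}|\le\sqrt{ns}$. Then $\sum_{s\text{ good}}1/s\ge\frac14\log t$.* By Chebyshev's inequality, each $s$ is bad with probability at most $1/n$. By Markov's inequality, the bad rounds carry more than half of $\sum_{n^2\le s<t}1/s\ge\frac12\log t$ with probability at most $2/n$.

Suppose that all three statements hold and that $H\le256n$. For $n<i\le t$, we have $0\le F_i(\widetilde X_i)-p\le i^{-1/2}+v_i$. Hence

$$|\bar r_{i,1}|\le v_i(i^{-1/2}+v_i),\qquad|\bar r_{i,2}|\le i^{-1/2}+v_i .$$

Also $\sum_{n<i\le s}v_i\le\sqrt{sH}$. For good $s$ it follows that

$$S_{s,1}\le Cn,\qquad V_{s,1}\ge cn,\qquad|S_{s,2}|\le C\sqrt{ns},\qquad cs\le V_{s,2}\le s .$$

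Thus $\eta_{s,1}\le C/\sqrt n$ and $c/\sqrt s\le\eta_{s,2}\le C/\sqrt s$. By (7),

$$\eta_{s,1}e^{\eta_{s,1}R_{s,1}}\le e^{C\sqrt n},\qquad\eta_{s,2}e^{\eta_{s,2}R_{s,2}}\ge e^{-C\sqrt n}/\sqrt s .$$

After enlarging $C$, we get $v_{s+1}\ge e^{-C\sqrt n}/\sqrt s$. Summing $v_{s+1}/\sqrt{s+1}$ over the good rounds yields

$$H\ge e^{-C'\sqrt n}\log t\ge e^{(\Lambda-C')\sqrt n}$$

with an absolute constant $C'$. For $\Lambda=C'+1$ and large $n$, this contradicts $H\le256n$. $\square$
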